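# Heavy Tails Make Steepest Descent Nearly Optimal in Every Norm: A Phase Transition at the Second Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-Euclidean optimisers such as Muon multiply the number of descent steps by the cost of estimating one gradient in the dual norm. This product is known to be optimal for the Euclidean and spectral norms. We ask whether it is optimal for every norm, and find that the answer depends on the tails of the noise. With bounded $p$-th moments, $p\in(1,2]$, it is optimal up to a factor $d^{o(1)}$ in every $d$-dimensional norm, against all randomised algorithms, in an explicit high-dimensional regime. For every $p>2$ this fails. We construct a norm in which one gradient estimate costs $d^{2/3}\sigma^2/\varepsilon^2$ samples, while a stationary point costs only $d^{1/3}\Delta L\sigma^2/\varepsilon^4$. No norm allows a saving of more than $d^{1/3}$ in the dimension dependence. In particular, finite-variance noise can be polynomially harder than bounded noise.

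## 1 Introduction

We study the problem

$$\min_{x\in\mathcal B}F(x),$$

where $\mathcal B$ is a Banach space and $F$ is smooth, possibly non-convex, and accessible only through stochastic gradients. Muon, Signum and Scion (Pethick et al., 2025) approach it by normalised steepest descent,

$$x_{t+1}=x_t+\eta\operatorname*{argmin}_{\|u\|\le1}\langle g_t,u\rangle, \tag{1}$$

where $g_t$ is an average of stochastic gradients.

Hübler, Pethick and Sra (2026) analyse this method when the noise has a bounded $p$-th moment in the dual norm, $p\in(1,2]$. Their guarantees have the form

$$\underbrace{\frac{\Delta L}{\varepsilon^2}}_{\text{exact descent steps}}\times\underbrace{(\text{geometric factor})\cdot\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}}_{\text{samples for one gradient estimate}}. \tag{2}$$

For the spectral norm on $m\times n$ matrices the factor is $\min\{m,n\}$. They prove a matching lower bound, which Zhang and Lin (2026) obtain for all aspect ratios.

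These upper bounds cover general norms, but the lower bounds use the structure of one norm. In general it is not even clear that a stationary point costs as much as a single gradient estimate, since an optimiser never has to report a gradient. This leads to our question:

> *Is the product (2) the true sample complexity in every geometry?*

**Contributions.** The answer changes at the second moment.

1. For $p\le2$ we prove (2) as a lower bound in every $d$-dimensional norm, up to a factor $d^{o(1)}$. The geometric factor is determined by the type constant of the dual norm, and minibatch steepest descent attains it (Theorem 3.1).
2. For $p>2$ we give a norm and an algorithm that beat the product by a factor $d^{1/3}$ (Theorem 3.4). In this norm the dimension dependence jumps from $d^{1/3}$ to $d^{2/3-o(1)}$ when $p$ reaches $2$.
3. For bounded $\Delta L/\varepsilon^2$, no norm permits a saving of more than $O(d^{1/3})$, even with bounded noise (Theorem 3.6).

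The main new tool is a prior under which an unbiased measurement leaves the posterior mean of the measured quantity almost at zero (Lemma 3.2).

## 2 Preliminaries

**Notation.** The norms of $\mathcal B$ and $\mathcal B^*$ are $\|\cdot\|$ and $\|\cdot\|_*$. We write $r_i$ for independent uniform signs and $\gamma_i$ for independent standard Gaussians. Constants $c,C>0$ are absolute, $C_p$ depends only on $p$, and all may change between occurrences.

**Assumption 1.** $F(0)-\inf F\le\Delta$.

**Assumption 2.** $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 3.** A query at $x$ returns, using fresh randomness, a vector $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|_*^p\le\sigma^p$.

We allow every $p>1$. Function values are not observed. Let $\mathfrak m_p$ be the smallest number of queries with which some randomised algorithm outputs $\hat x$ satisfying $\mathbb E\|\nabla F(\hat x)\|_*\le\varepsilon$ on every instance. By rescaling $F$ and $x$, it depends on $(\Delta,L,\sigma,\varepsilon)$ only through

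$$K=\frac{\Delta L}{\varepsilon^2}\qquad\text{and}\qquad s=\frac\sigma\varepsilon,$$

and it is nondecreasing in both.

### 2.1 Moment Bounds for General Norms

Let $p\le2$ and $q=p/(p-1)$. The *type constant* $T_p(X)$ of a subspace $X\subseteq\mathcal B^*$ is the least number such that

$$\mathbb E\Big\|\sum_ir_iy_i\Big\|_*\le T_p(X)\Big(\sum_i\|y_i\|_*^p\Big)^{1/p}$$

for all finite families in $X$. It is at most the $p$-smoothness constant used by Hübler et al., and at most $\sqrt{\dim X}$ by John's theorem. For the nuclear norm, $T_p^q=\min\{m,n\}$. The following bound is standard.

**Proposition 2.1.** For $p\le2$ and $K,s\ge1$, we have $\mathfrak m_p\le C_pK\,(T_p(\mathcal B^*)\,s)^q$.

*Proof.* By symmetrisation, the mean $g_t$ of $b$ samples has expected error at most $2T_p\sigma b^{-1/q}$. The update (1) satisfies

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|_*+2\eta\|g_t-\nabla F(x_t)\|_*+L\eta^2/2. \tag{3}$$

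Take $b=\lceil(16T_ps)^q\rceil$ and $\eta=\varepsilon/L$, run $\lceil4K\rceil$ steps, and output a uniformly random iterate. ∎

## 3 Main Results

Section 3.1 treats heavy tails. Section 3.2 shows what changes for $p>2$, and Section 3.3 bounds the size of that change.

### 3.1 Lower Bounds for Every Norm under Heavy Tails

**Theorem 3.1.** Let $p\in(1,2]$, let $X\subseteq\mathcal B^*$ have dimension $d\ge3$, and put $\Lambda=\exp(C_p\sqrt{\log d\,\log\log d})$. Suppose that $K\ge C$, $s\ge Cd$ and $T_p(X)\ge\Lambda\,(K^2+\log s)$. Then

$$\mathfrak m_p\ \ge\ \frac{T_p(X)^q}{\Lambda}\cdot\frac{\Delta L}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^q.$$

For $X=\mathcal B^*$ this matches Proposition 2.1 up to $d^{o(1)}$. The condition on $T_p(X)$ plays the role of the usual high-dimensionality requirement. No symmetry or smoothness of the norm is assumed.

The natural hard instance hides a gradient $\mu\propto\sum_ia_iy_i$, where the $y_i$ witness the type constant. The difficulty is that a small fraction of the coefficients $a_i$ already gives a direction weakly correlated with $\mu$. An algorithm can compensate for weak correlation by taking a long step. In a general norm, a smooth objective cannot penalise such steps strongly enough. We therefore remove the correlation itself.

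**Lemma 3.2 (Hidden mean).** For all large $H$ there is a random measure $\nu$ with the following properties. It takes finitely many values, each a finite measure with finite support in $\{t\in\mathbb R:|t|\ge1\}$. Given $\nu$, let $\Pi$ be a Poisson process with intensity $\nu$, and set

$$a=\int t\,d\nu,\qquad W=\int t^2\,d\nu+\Big(\int|t|\,d\nu\Big)^2.$$

Then

$$|a|\ge1,\qquad\mathbb EW\le B:=e^{C\sqrt{\log H\log\log H}},\qquad\mathbb E\big|\mathbb E[a\mid\Pi]\big|\le\frac2H.$$

The sum of the points of $\Pi$ is an unbiased estimate of $a$ with variance $H^{o(1)}$. Even so, observing $\Pi$ barely moves the posterior mean.

*Proof sketch of Theorem 3.1.* We draw the coefficients of each link of a chain from Lemma 3.2. Advancing along the chain requires a query correlated with the current link. The Poisson samples give almost no such correlation, and a Fisher information bound controls the remaining observations. The full proof is in Appendix B.

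**Remark 3.3.** For a network with norm $\max_l\|W_l\|_{S_\infty}$, Hübler et al. obtain the factor $\kappa=\sum_l\min\{m_l,n_l\}$. The dual contains $X=\ell_1^\kappa$, for which $T_p(X)^q=\kappa$. In the regime of Theorem 3.1, their full-network guarantee is therefore optimal up to $\kappa^{o(1)}$.

### 3.2 Guarantees beyond the Second Moment

Let $D\ge2$ be a power of two, let $d=D^3$, and let $w_1,\dots,w_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Define

$$\|g\|_{(1)}=\max\Big\{\max_j|\langle w_j,g\rangle|,\ \min_{g=g'+g''}\big(\|g'\|_1+\sqrt D\|g''\|_2\big)\Big\},\qquad\|g\|_{(2)}=\frac{\|g\|_1}{\sqrt D}.$$

Let $\mathcal B_d$ be $\mathbb R^d$ with the norm whose dual is $\|g\|_*=\max\{\|g\|_{(1)},\|g\|_{(2)}\}$. Testing on the standard basis gives $T_2(\mathcal B_d^*)^2\ge d^{2/3}$.

**Theorem 3.4.** Let $p>2$, $K\ge1$ and $s\ge d^{C_p}$. On $\mathcal B_d$,

$$\mathfrak m_p\le C\,d^{1/3}\,\frac{\Delta L\sigma^2}{\varepsilon^4}.$$

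In contrast, estimating a mean in $\mathcal B_d^*$ to accuracy $\varepsilon$ requires $c\,d^{2/3}\sigma^2/\varepsilon^2$ samples, even if the noise is bounded by $\sigma$.

Thus, for $K\le cd^{1/3}$, a stationary point is cheaper than one gradient estimate. The algorithm learns the noise covariance at each iterate, preconditions, and then *adds* Gaussian noise. The added noise makes the random part of the step behave like a sum of independent short steps, which costs little in function value.

Combining Theorems 3.1 and 3.4 gives the phase transition.

**Corollary 3.5.** Fix $p>2$. On $\mathcal B_d$, for large $d$, $C\le K\le d^{1/7}$ and $d^{C_p}\le s\le\exp(d^{1/4})$,

$$\mathfrak m_2\ge d^{2/3-o(1)}Ks^2\qquad\text{and}\qquad\mathfrak m_p\le Cd^{1/3}Ks^2.$$

### 3.3 The Largest Possible Saving

**Theorem 3.6.** Let $\dim\mathcal B=d$, $K\ge C$ and $s\ge C\sqrt d$. Even for noise bounded by $\sigma$, every algorithm needs at least

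$$c\,d^{-1/3}\,T_2(\mathcal B^*)^2\,s^2$$

samples.

For fixed $K\ge C$ and $p>2$, the bound $T_2^2s^2$ of Proposition 2.1 is therefore always within $O(d^{1/3})$ of optimal. Theorem 3.4 attains this ratio.

## 4 Related Work

**Lower Bounds.** Our chain function is a variant of that of Carmon et al. (2020). Arjevani et al. (2023) hid its links with rare events, and Zhang et al. (2020) treated heavy tails. For the spectral norm, the closest results are those of Hübler et al. (2026) and Zhang and Lin (2026). The latter also use rare Gaussian-masked observations, and for that norm their bound is sharper than Theorem 3.1. The new feature here is that the norm is arbitrary.

**General Norms and Light Tails.** The connection between type and sample means is classical (Hoffmann-Jørgensen and Pisier, 1976). Sokolov et al. (2026) prove a light-tailed guarantee in every finite-dimensional norm, with a regularity constant of at least $T_2^2$ as its factor. They note its optimality, up to logarithms, in Euclidean space. Theorem 3.4 shows that this factor is not minimax optimal in general.

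**Techniques.** Obtaining priors through duality and polynomial approximation is standard in functional estimation (Wu and Yang, 2016). Lemma 3.2 also resembles the two-envelope paradox (Broome, 1995). Our randomised threshold test adapts the sparse vector technique (Dwork and Roth, 2014). The preconditioner is of AdaGrad type (Duchi et al., 2011), and Appendix D uses Milman's (1971) net argument.

## 5 Conclusion and Limitations

Under heavy tails, the cost of estimating gradients determines the dimension dependence of non-convex optimisation in every norm. With any moment above the second, optimisation can be cheaper by a factor $d^{1/3}$.

Theorem 3.1 loses a subpolynomial factor and needs $K\lesssim\sqrt{T_p/\Lambda}$. We do not know whether the product law holds in every norm for larger $K$. Theorem 3.6 does not contain the factor $K$. The norm in Theorem 3.4 is built for the separation, and the algorithm needs very small $\varepsilon$, so we make no practical claim for it.

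## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Broome (1995). The two-envelope paradox. *Analysis* 55.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- Hoffmann-Jørgensen, Pisier (1976). The law of large numbers and the central limit theorem in Banach spaces. *Ann. Probab.* 4.
- Hübler, Pethick, Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- Milman (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* 5.
- Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.
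- Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. *ICML.*
- Sokolov, Tyurin, Richtárik (2026). Rennala NSGD. arXiv:2610.38773.
- Tomczak-Jaegermann (1979). Computing 2-summing norm with few vectors. *Ark. Mat.* 17.
- Wu, Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
- Zhai (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields* 170.
- Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS.*
- Zhang, Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Technical Lemmas

### A.1 Proof of Lemma 3.2

Set

$$\ell=\lceil\log H\rceil,\quad m=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\quad A=24\ell^2,\quad G=(4H)^{1/m},\quad\Gamma=AG,\quad\lambda=\frac1{16\Gamma A^m}.$$

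For large $H$ we have $G\ge4$ and $2^{\ell+1}H\le\ell!$. Consider measures $\nu=\sum_{j=0}^m\omega_j\delta_{\pm\Gamma^j}$, with $\omega_j\in[0,1]$ and one sign for each $j$. Let $\mathcal N$ consist of those with $|a(\nu)|\ge1$. For a function $\psi$ of point configurations with $|\psi|\le H$, write $Q(\nu)=\mathbb E_\nu\psi(\Pi)$.

**Claim.** For every such $\psi$, some $\nu\in\mathcal N$ satisfies

$$a(\nu)Q(\nu)+\lambda\int t^2\,d\nu\le1. \tag{4}$$

Suppose not. We construct measures $\nu_j$ using only the scales $0,\dots,j$, with $|Q(\nu_j)|\ge G^j/2$. They need not belong to $\mathcal N$. For $j=m$ this gives $|Q|\ge2H$, a contradiction.

The measure $\nu_0=\delta_1$ works because it violates (4). Given $\nu_j$ with $j<m$, let $\varsigma$ be the sign of $Q(\nu_j)$ and put

$$u(\omega)=\varsigma\,Q\big(\nu_j+\omega\,\delta_{-\varsigma\Gamma^{j+1}}\big),\qquad\omega\in[0,1].$$

At $\omega=3/\Gamma$ this measure has $\varsigma a\le2\Gamma^j-3\Gamma^j=-\Gamma^j$, and its second moment is at most $4\Gamma^{2j+1}$. It belongs to $\mathcal N$ and violates (4), so

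$$u(3/\Gamma)\le4\lambda\Gamma^{j+1}\le G^j/4.$$

Since $u(0)\ge G^j/2$, we obtain $\|u'\|_\infty\ge\Gamma G^j/12=2\ell^2G^{j+1}$.

Differentiating a Poisson expectation in its rate takes a finite difference of the integrand. Hence $|u^{(i)}|\le2^iH$. The Taylor polynomial of degree $\ell$ at zero therefore approximates both $u$ and $u'$ within $1$ on $[0,1]$. Markov's polynomial inequality gives

$$\|u'\|_\infty\le2\ell^2(\|u\|_\infty+1)+1.$$

Thus $\|u\|_\infty\ge G^{j+1}-2\ge G^{j+1}/2$. A maximiser of $|u|$ defines $\nu_{j+1}$, which proves the claim.

The functions $\psi$ form a compact convex set in the product topology, and the left side of (4) is affine and continuous in $\psi$. By compactness, finitely many $\nu\in\mathcal N$ suffice to make it less than $2$ for every $\psi$. The minimax theorem gives a distribution on these measures under which its expectation is at most $2$ for all $\psi$. Choosing $\psi=H\operatorname{sign}\mathbb E[a\mid\Pi]$ yields

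$$H\,\mathbb E\big|\mathbb E[a\mid\Pi]\big|+\lambda\,\mathbb E\int t^2\,d\nu\le2.$$

Finally, $W\le(m+2)\int t^2d\nu$ by Cauchy–Schwarz, and $\log\big(2(m+2)/\lambda\big)\le C\sqrt{\ell\log\ell}$. ∎

By conditional Jensen, the conclusions still hold after reflecting $\nu$ by an independent uniform sign.

### A.2 Mean Estimation with Bounded Noise

**Lemma A.1.** Let $z_1,\dots,z_k\in\mathcal B^*$ satisfy $\sum_j\|z_j\|_*^2\le S$, write $Z\theta=\sum_j\theta_jz_j$, and let $s_0\ge4\sqrt{kS}$. There are distributions $P_\theta$, $\theta\in\{\pm1\}^k$, with mean $Z\theta$ and support in the ball of radius $s_0$, such that the following holds. For uniform $\theta$, every estimator $v$ based on at most $s_0^2/(12S)$ samples satisfies

$$\mathbb E\|v-Z\theta\|_*\ge\tfrac14\mathbb E\|Z\theta\|_*.$$

*Proof.* Put $\zeta_j^2=\|z_j\|_*^2+S/k$ and $S'=\sum_j\zeta_j^2\le2S$. Draw $j$ with probability $\zeta_j^2/S'$, then a sign $o$ with mean $\theta_jS'/(s_0\zeta_j)\in[-\frac12,\frac12]$. Return $s_0oz_j/\zeta_j$, and also reveal $(j,o)$.

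Flipping $\theta_j$ changes the law of one sample by at most $3S'/s_0^2$ in KL divergence. By Pinsker's inequality, the posterior mean $\bar\theta_j$ satisfies $\mathbb E|\bar\theta_j|\le\frac12$.

Let $\theta'$ be an independent draw from the posterior. Then $\mathbb E|\theta_j-\theta'_j|=1-\mathbb E\bar\theta_j^2\ge\frac12$, and the law of $\theta-\theta'$ is invariant under coordinate sign changes. Jensen's inequality and the contraction principle give

$$2\,\mathbb E\|v-Z\theta\|_*\ge\mathbb E\|Z(\theta-\theta')\|_*\ge\tfrac12\mathbb E\|Z\theta\|_*.\qquad∎$$

## B Proof of Theorem 3.1

Write $T_p=T_p(X)$. Since $T_p\le\sqrt d$, a large choice of $C_p$ forces $d$ to be large. We use Lemma 3.2 with $H=d$.

### B.1 The Links

There are $n\le d^2$ nonzero vectors $y_i\in X$ with

$$\sum_i\|y_i\|_*^p=1,\qquad\mathbb E\Big\|\sum_ir_iy_i\Big\|_*\ge T_p/3. \tag{5}$$

To see this, start from a normalised family with Rademacher average at least $T_p/2$. Its Gaussian average is at least $T_p/3$. Minimise the concave function $\sum_i\lambda_i^{p/2}\|y_i\|_*^p$ over the polytope of $\lambda\ge0$ with $\sum_i\lambda_iy_i\otimes y_i=\sum_iy_i\otimes y_i$. A minimising vertex has at most $d^2$ nonzero entries, and the vectors $\sqrt{\lambda_i}y_i$ have the same Gaussian average. Since $\mathbb E|\gamma_i|^p\le1$, some realisation of $|\gamma_i|\sqrt{\lambda_i}y_i$ satisfies (5) after normalisation.

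Draw $\nu_1,\dots,\nu_n$ independently from Lemma 3.2, each reflected by its own sign $r_i$. Define

$$\phi=\mathbb E\Big\|\sum_ia_iy_i\Big\|_*,\qquad\mu=\frac1\phi\sum_ia_iy_i.$$

Contraction and the type inequality give $T_p/3\le\phi\le\sqrt B\,T_p$. Set

$$s_0=cs,\qquad N=\big\lfloor(s_0\phi)^q(4B)^{-q/p}\big\rfloor,\qquad k=\max\{1,\lfloor K/(CB)\rfloor\},$$

$$R=C_1k,\qquad R'=R\log(2n),\qquad\beta=8\log(10^3kN),$$

where $C_1$ is a large absolute constant. The hypotheses of the theorem ensure

$$s_0\ge d,\qquad\phi\ge(10^4BR')^2,\qquad\phi\ge\beta. \tag{6}$$

Let $\mathbb E_r$ denote expectation over the reflection signs only, and let $\mathcal G$ be the event

$$\sum_i\|y_i\|_*^pW_i\le4B\qquad\text{and}\qquad\tfrac12\le\mathbb E_r\|\mu\|_*\le\tfrac32.$$

It does not depend on the signs. The Efron–Stein inequality gives $\operatorname{Var}\|\mu\|_*\le B/\phi^2$, so $\mathbb P(\mathcal G)\ge\frac12$ by Markov and Chebyshev. A *link* is a draw of $(\nu_i)$ conditioned on $\mathcal G$. Every link satisfies $\sum_ia_i^2\|y_i\|_*^2\le4B$.

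A *sample* of a link is

$$\xi=\frac N\phi\sum_i\sum_{t\in\Pi_i'}t\,y_i,$$

where the $\Pi'_i$ are independent Poisson processes with intensities $\nu_i/N$. Its mean is $\mu$. For the sum $S$ of a Poisson process on $(0,\infty)$ with intensity $\kappa$, Mecke's formula gives

$$\mathbb ES^p=\int t\,\mathbb E(S+t)^{p-1}d\kappa\le\int t^pd\kappa+(\mathbb ES)^p.$$

Applying this to $S=\sum_i\sum_t|t|\|y_i\|_*$ yields

$$\mathbb E\|\xi\|_*^p\le\frac{4BN^{p-1}}{\phi^p}+\Big(\frac{\sqrt{4Bn}}\phi\Big)^p\le2s_0^p. \tag{7}$$

Draw $k$ independent links with means $\mu_1,\dots,\mu_k$, and write $U\alpha=\sum_j\alpha_j\mu_j$.

**Lemma B.1.** With probability at least $19/20$, we have $\|\mu_j\|_*\le2$ for all $j$ and

$$\tfrac14\|\alpha\|_\infty\le\|U\alpha\|_*\le C\sqrt{\min\{k,B\}}\,\|\alpha\|_2\qquad\text{for all }\alpha\in\mathbb R^k.$$

*Proof.* Condition on everything except the signs. For $\alpha\in[-1,1]^k$, McDiarmid's inequality bounds the probability that $\|U\alpha\|_*$ deviates from its mean by more than $\frac18$ by $2\exp(-\phi^2/(512Bk))$. By (6) we can take a union bound over the grid of mesh $1/(32k)$. This grid contains the basis vectors, so $\|\mu_j\|_*\le2$. Approximation and homogeneity then bound the deviation by $\|\alpha\|_\infty/4$ for every $\alpha$.

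The mean lies between $\|\alpha\|_\infty/2$ and $3\|\alpha\|_1/2$. By the type inequality and Jensen's inequality with weights $\|y_i\|_*^p$, it is also at most

$$\frac{T_p}\phi\Big(\sum_{i,j}\|y_i\|_*^p\alpha_j^2a_{ji}^2\Big)^{1/2}\le6\sqrt B\,\|\alpha\|_2.\qquad∎$$

We call the draw *valid* if these conclusions hold.

### B.2 The Hard Instance

Fix smooth nondecreasing functions $\Psi$ and $\Phi$. Let $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Let $0\le\Phi\le4$, with $\Phi(t)=2+t$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. With $v_0=1$, put

$$f(v)=4k+\sum_{j=1}^k\big[\Psi(-v_{j-1})\Phi(-v_j)-\Psi(v_{j-1})\Phi(v_j)\big].$$

Then $0\le f\le8k$. All first and second partial derivatives are bounded by $C$, the Hessian is tridiagonal, and $\partial_jf=0$ when $|v_j|\ge2$. Every term of $\partial_jf$ is nonpositive, so $\partial_jf\le-1$ at the first $j$ with $|v_j|<1$.

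Define

$$\rho(x)=1+\log\Big(\frac1n\sum_i\cosh\frac{\langle y_i,x\rangle}{R\|y_i\|_*}\Big),\qquad v_j(x)=\frac{\langle\mu_j,x\rangle}{\rho(x)},\qquad F(x)=\rho(x)f(v(x)).$$

We have $\rho\ge1$, $\|\nabla\rho\|_*\le1/R$ and $\|\nabla^2\rho\|\le1/R^2$. Also, $h_i(x):=\langle y_i,x\rangle/\rho(x)$ satisfies

$$|h_i(x)|\le R'\|y_i\|_*. \tag{8}$$

Let $e(v)=f(v)-\langle\nabla f(v),v\rangle$, so that $|e|\le Ck$. Differentiation gives

$$\nabla F=U\nabla f(v)+e(v)\nabla\rho,$$

$$\nabla^2F[u,u]=\frac1\rho\nabla^2f(v)[\tilde u,\tilde u]+e(v)\nabla^2\rho[u,u],\qquad\tilde u=U^*u-\langle\nabla\rho,u\rangle v.$$

Only coordinates with $|v_j|\le2$ contribute to the first term of the Hessian. For a valid draw, $F$ therefore has gap at most $8k$ and smoothness constant at most $C\min\{k,B\}$. For large $C_1$,

$$|v_k(x)|<1\quad\Longrightarrow\quad\|\nabla F(x)\|_*\ge\tfrac14-Ck/R\ge\tfrac18. \tag{9}$$

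Let $j(x)$ be the least $j\le k+1$ such that $|v_l(x)|\le\frac12$ for all $j\le l\le k$. If $j(x)=k+1$, the oracle returns the exact gradient. Otherwise, with $j=j(x)$, the later summands of $f$ vanish to first order and the $j$-th is affine in $v_j$. Hence

$$\nabla F(x)=\chi(v_{j-1})\mu_j+v_ju_j+u_j',$$

where $\chi(t)=-\Psi(|t|)$, $u_1=0$, and $u_j=\chi'(v_{j-1})(\mu_{j-1}-v_{j-1}\nabla\rho)$ for $j\ge2$. Both $u_j$ and $u_j'$ depend only on $x$ and the links before $j$. The oracle returns

$$\chi(v_{j-1})\,\xi+\hat v\,u_j+u_j'. \tag{10}$$

Here $\xi$ is a fresh sample of link $j$. With $\vartheta=s_0^{-q}$, the scalar $\hat v$ equals $(v_j+\gamma)/\vartheta$ with probability $\vartheta$ and is zero otherwise.

This oracle is unbiased. For a valid draw, (7) and $\mathbb E|\hat v|^p\le2s_0^p$ bound its noise level by $Cs_0$. With suitable constants in $k$ and $s_0$, valid instances thus have parameters at most $(K,s)$ at accuracy $1/17$.

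### B.3 Progress along the Chain

Fix an algorithm making $T<kN/2$ queries, and count its output as one further query. We couple its run to an auxiliary process with a stage counter $J$, initially $1$.

When a query $x$ arrives, draw a *test* outcome $o\in\{-1,0,1\}$ with probabilities proportional to

$$e^{-\beta v_J(x)},\qquad e^{\beta/4},\qquad e^{\beta v_J(x)}.$$

If $o\ne0$, increase $J$ and test $x$ again, stopping the process if $J=k+1$. If $o=0$, answer by (10), using the least $j\le J$ with $|v_l(x)|\le\frac12$ for all $j\le l<J$. Before stage $j$ begins, this process does not depend on link $j$.

Call a stage *short* if it ends within its first $N$ tests.

**Lemma B.2.** Each stage is short with probability at most $1/10$.

*Proof.* Condition on the past at the start of stage $j$, including the earlier links. Remove the conditioning of link $j$ on $\mathcal G$. This costs a factor of at most two in probability and makes its coordinates independent.

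Generate its first $N$ samples in advance, and let $\mathcal D$ be the underlying Poisson data. For coordinate $i$, their superposition has intensity $\nu_i$ and is a sufficient statistic. Thus Lemma 3.2 applies.

If the stage is short, let $x^\circ$ and $o^\circ$ be its last query and outcome. Put

$$Y=\mathbf 1_{\rm short}\,o^\circ v_j(x^\circ),\qquad\bar h_i(a,\mathcal D)=\mathbb E\big[\mathbf 1_{\rm short}\,o^\circ h_i(x^\circ)\mid a,\mathcal D\big].$$

Then $\mathbb EY=\phi^{-1}\sum_i\mathbb E[a_i\bar h_i]$. An outcome $o\ne0$ has probability at most $e^{\beta(ov_j-1/4)}$. Summing over the tests gives

$$\mathbb EY\ge\tfrac18\mathbb P(\text{short})-2N\sup_{u\le1/8}\big(\tfrac18-u\big)e^{\beta(u-1/4)}\ge\tfrac18\mathbb P(\text{short})-2\cdot10^{-3}. \tag{11}$$

Given $\mathcal D$, the stage depends on $a$ only through $v_j=\phi^{-1}\sum_ia_ih_i$, which enters the tests and $\hat v$. We may therefore treat $a$ as a parameter in $\mathbb R^n$.

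About $a_i$, an observation $\hat v$ carries Fisher information $\vartheta h_i^2/\phi^2$, and a test carries at most $\beta^2\mathbb P(o\ne0)h_i^2/\phi^2$. Conditional informations add. The probabilities $\mathbb P(o\ne0)$ sum to at most one in expectation, because the stage ends only once. By (6), (8) and $N\vartheta\le\phi^q$, the total information up to the $N$-th test is at most

$$(N\vartheta+\beta^2)\frac{R'^2\|y_i\|_*^2}{\phi^2}\le I_i:=2R'^2\|y_i\|_*^2\,\phi^{q-2}.$$

Cauchy–Schwarz gives $|\partial_{a_i}\bar h_i|\le R'\|y_i\|_*\sqrt{I_i}$. Let $a^{(i)}$ be $a$ with coordinate $i$ set to zero. Using $\min\{2,u\}\le2u^{p-1}$,

$$|\bar h_i(a,\mathcal D)-\bar h_i(a^{(i)},\mathcal D)|\le2R'\|y_i\|_*\big(|a_i|\sqrt{I_i}\big)^{p-1}.$$

By independence of the coordinates and Lemma 3.2,

$$\mathbb E\big[a_i\bar h_i(a^{(i)},\mathcal D)\big]\le2R'\|y_i\|_*/d.$$

Now use $\sum_i\|y_i\|_*\le d$, $\sum_i\|y_i\|_*^p=1$ and $\mathbb E|a_i|^p\le B$ to obtain

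$$\mathbb EY\le\frac{2R'}\phi+3B\Big(\frac{R'^2}\phi\Big)^{p/2}\le5\cdot10^{-4}.$$

With (11), this gives $\mathbb P(\text{short})\le1/50$. Restoring the conditioning proves the lemma. ∎

Reaching $J=k+1$ requires more than $k/2$ short stages. By Markov's inequality this has probability at most $1/5$. We exclude two further events.

- Some test returns $0$ although $|v_J|>\frac12$. This has probability at most $(T+1+k)e^{-\beta/4}\le1/20$.
- For some $l$, a query arriving while $J<l$ has $|v_l|>\frac12$. Such queries are independent of link $l$. By Hoeffding's inequality, (6) and (8), the probability is at most $2k(T+1)\exp(-\phi^2/(32BR'^2))\le1/20$.

Outside these events, the auxiliary process agrees with the true run and $|v_k(\hat x)|\le\frac12$. With probability at least $1/2$, the draw is also valid and (9) applies. Some valid instance therefore has $\mathbb E\|\nabla F(\hat x)\|_*\ge1/16$. Consequently,

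$$\mathfrak m_p\ge kN/2\ge K(T_ps)^q/\Lambda.\qquad∎$$

## C Proof of Theorem 3.4

The estimation bound is Lemma A.1 with $z_j=5\varepsilon\sqrt D\,e_j/d$ and $s_0=\sigma/2$.

For the algorithm we may assume $p\le4$. From $\|g\|_2\le\|g\|_*\le\|g\|_1$ and the definition of the norm,

$$\|x\|_\infty\le\|x\|\le\min\{\|x\|_2,\sqrt D\|x\|_\infty\},\qquad\|w_j\|\le1. \tag{12}$$

**Lemma C.1.** Let $S=\mathbb E\xi\xi^\top$, where $\xi$ takes finitely many values with $\|\xi\|_*\le1$. There are a positive diagonal matrix $P\preceq2D^2I$ and finitely many vectors $z_l$ such that

$$g^\top Pg\ge\|g\|_{(2)}^2\ \text{ for all }g,\qquad PSP\preceq\sum_lz_lz_l^\top,\qquad\sum_l\|z_l\|^2\le16D.$$

*Proof.* Split $\xi=\xi'+\xi''$ with $\|\xi'\|_1\le1$ and $\|\xi''\|_2\le D^{-1/2}$. Then $\xi\xi^\top\preceq2\operatorname{diag}|\xi'|+2\xi''\xi''^\top$. Set

$$v_i=\mathbb E|\xi_i'|+D\,\mathbb E\xi_i''^2+1/d,\qquad P_{ii}=\sqrt{3D/v_i}.$$

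Since $\sum_iv_i\le3$, we have $\sum_iP_{ii}^{-1}\le D$. Cauchy–Schwarz gives the first claim.

Moreover, $PSP\preceq6DI+6Q$ for a positive semidefinite $Q$ with diagonal at most $1$. Raise this diagonal to $1$, and let $\omega$ be the sign vector of an $N(0,Q)$ variable. By the entrywise arcsine inequality (Nesterov, 1998),

$$Q\preceq\arcsin[Q]=\tfrac\pi2\,\mathbb E\omega\omega^\top.$$

Also $I=d^{-1}\sum_jw_jw_j^\top$. By (12), these rank-one decompositions have total squared norm at most $6D+3\pi D\le16D$. ∎

Put $\varepsilon_0=\varepsilon/4$. At a point $x$ with gradient $g$, the algorithm takes one of two steps.

**Step 1: steepest descent.** Average $b_1=\lceil CDs^2\rceil$ samples. Apply (1) with stepsize $\varepsilon_0/L$, minimising over the ball dual to $\|\cdot\|_{(1)}$. This ball lies in the unit ball of $\mathcal B_d$.

The second term in $\|\cdot\|_{(1)}$ is at most $\sqrt D\|\cdot\|_2$, and $T_2(\ell_\infty^d)\le C\sqrt{\log d}$. The expected error in $\|\cdot\|_{(1)}$ is thus at most $\varepsilon_0/4$. As in (3),

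$$\mathbb EF(x^+)\le F(x)-\frac{\varepsilon_0}L\big(\|g\|_{(1)}-\varepsilon_0\big). \tag{13}$$

**Step 2: preconditioning with added noise.** Let $\delta=(p-2)/8$ and $b=\lceil d^{4/\delta}\rceil$. From $b$ independent pairs of samples $g_l,g_l'$, form

$$\hat\Sigma=\frac1{2b}\sum_l(g_l-g_l')(g_l-g_l')^\top,\qquad\hat\sigma^2=\frac1{2b}\sum_l\|g_l-g_l'\|_*^2.$$

Then $\mathbb E\hat\sigma^2\le2\sigma^2$, and $\mathbb E\hat\Sigma$ is the noise covariance $\Sigma$. Apply Lemma C.1 to $\hat\Sigma/\hat\sigma^2$, read as zero if $\hat\sigma=0$, and put $\Sigma^+=\hat\sigma^2\sum_lz_lz_l^\top$. With $\bar g$ the mean of $b$ fresh samples, set

$$x^+=x-\eta\big(P\bar g+\zeta/\sqrt b\big),\qquad\zeta\sim N(0,\Sigma^+-P\hat\Sigma P).$$

Write $x^+=\bar x-\tau Z$, where

$$\bar x=x-\eta Pg,\qquad\tau=\eta/\sqrt b,\qquad Z=\sqrt b\,P(\bar g-g)+\zeta.$$

If $\eta L\le1/(2D^2)$, then smoothness and (12) give $F(\bar x)\le F(x)-\frac\eta2\|g\|_{(2)}^2$.

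Conditionally on the pairs, we compare $Z$ with $G\sim N(0,\Sigma^+)$. Adding the independent terms of $G=\hat\sigma\sum_l\gamma_lz_l$ one at a time shows that

$$\mathbb EF(\bar x-\tau G)\le\mathbb EF(\bar x)+16L\tau^2D\sigma^2. \tag{14}$$

We use the following result of Zhai (2018, Theorem 1.1). The normalised sum of $b$ i.i.d. centred vectors in $\mathbb R^d$ of Euclidean norm at most $M$ is within $\mathcal W_2$-distance $5\sqrt dM(1+\log b)/\sqrt b$ of the Gaussian with the same covariance.

Truncate the noise at Euclidean norm $\sigma b^{1/4}$ and recentre it. This moves both the normalised sum and its Gaussian counterpart by at most $\sigma b^{-\delta}$ in $\mathcal W_2$. Next, the Powers–Størmer inequality and the type $p/2$ inequality in Hilbert space give

$$\mathbb E\,\mathcal W_2^2\big(N(0,\Sigma),N(0,\hat\Sigma)\big)\le\mathbb E\|\Sigma-\hat\Sigma\|_{S_1}\le C\sqrt d\,\sigma^2b^{-(1-2/p)}.$$

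Altogether, the expected squared $\mathcal W_2$-distance from $\sqrt b(\bar g-g)$ to $N(0,\hat\Sigma)$ is at most $Cd\sigma^2b^{-\delta}\le C\sigma^2d^{-3}$. Multiplying by $P$ and adding $\zeta$ gives a coupling with

$$\mathbb E\|Z-G\|_2^2\le C\sigma^2d^{-5/3}.$$

By (12) we also have $\mathbb E\|G\|_2^2\le32\sigma^2d^{4/3}$. Both vectors are conditionally centred, so

$$\mathbb E\big[F(\bar x-\tau Z)-F(\bar x-\tau G)\big]\le L\tau^2\,\mathbb E\big[\|G\|_2\|Z-G\|_2+\|Z-G\|_2^2\big]\le CL\tau^2\sigma^2.$$

Together with (14), the random part of the step costs at most $C_0L\eta^2D\sigma^2/b$, for an absolute $C_0\ge1$. Choose

$$\eta=\frac{b\varepsilon_0^2}{2C_0LD\sigma^2}.$$

The assumption $s\ge d^{C_p}$ ensures $\eta L\le1/(2D^2)$. Therefore

$$\mathbb EF(x^+)\le F(x)-\frac\eta2\big(\|g\|_{(2)}^2-\varepsilon_0^2\big)\le F(x)-\eta\varepsilon_0\big(\|g\|_{(2)}-\varepsilon_0\big). \tag{15}$$

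**Combining the steps.** At each iteration take Step 1 with probability $\alpha=\eta L/(1+\eta L)$, and Step 2 otherwise. By (13) and (15),

$$\mathbb EF(x^+)\le F(x)-\frac{\alpha\varepsilon_0}L\big(\|g\|_*-2\varepsilon_0\big).$$

After $T=\lceil16K/\alpha\rceil$ iterations, a uniformly random iterate has expected gradient norm at most $3\varepsilon_0$.

To make the budget deterministic, stop and output $0$ if Step 1 is selected more than $2\alpha T$ times. By Chernoff's bound this has probability at most $e^{-16K/3}$. Since $\|\nabla F(0)\|_*\le\sqrt{2K}\,\varepsilon$, it adds at most $\varepsilon_0$ to the expected gradient norm. The number of samples is at most

$$2\alpha Tb_1+3bT\le CDKs^2.\qquad∎$$

## D Proof of Theorem 3.6

Let $\tau(n)$ be the least constant such that

$$\mathbb E\Big\|\sum_{i\le n}\gamma_iy_i\Big\|_*^2\le\tau(n)\sum_{i\le n}\|y_i\|_*^2$$

for all $y_i\in\mathcal B^*$. Then $1\le\tau(n)\le n$ and $\tau(2n)\le2\tau(n)$. By Tomczak-Jaegermann (1979), the Gaussian type 2 constant of a $d$-dimensional space is attained, up to an absolute factor, on $d$ vectors. Hence $T_2(\mathcal B^*)^2\le C\tau(d)$.

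Write $Ms^2$ for the sample complexity under bounded noise.

**Lemma D.1.** For every $n\le d$,

$$M\ge c\,\frac{\tau(n)}{\tau(\lceil n/\tau(n)\rceil)}.$$

*Proof.* Let $t=\tau(n)$, $m=\lceil n/t\rceil$ and $k=\lceil2t\rceil$. Take extremal vectors with $\sum_i\|y_i\|_*^2=1$. Replace each $y_i$ by $n_i=\lceil n\|y_i\|_*^2\rceil$ copies of $y_i/\sqrt{n_i}$. This preserves the law of the Gaussian sum and gives at most $2n$ vectors of norm at most $n^{-1/2}$.

Partition them into $k$ possibly empty groups $I_j$ of size at most $m$, and put

$$z_j=t^{-1/2}\sum_{i\in I_j}\gamma_iy_i,\qquad Zu=\sum_ju_jz_j.$$

These random vectors have three properties.

- By definition, $\mathbb E\sum_j\|z_j\|_*^2\le\tau(m)/t$.
- For $\|u\|_2=1$, the Gaussian coefficients of $Zu$ have total squared norm at most $m/(nt)\le2/t^2$. Thus $\|Zu\|_*$ has mean at most $2/\sqrt t$ and is $(\sqrt2/t)$-Lipschitz in $\gamma$. Gaussian concentration on a net of size $5^k$ gives $\mathbb E\|Z\|_{\ell_2\to\mathcal B^*}^2\le C/k$.
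- For uniform signs $\theta$, the variable $\mathbb E_\theta\|Z\theta\|_*$ has second moment at most $1$. Its mean is at least $c$ by Kahane's inequality.

By the Paley–Zygmund and Markov inequalities, some realisation satisfies

$$\sum_j\|z_j\|_*^2\le C\tau(m)/t,\qquad\|Z\|^2\le C/k,\qquad\mathbb E_\theta\|Z\theta\|_*\ge c.$$

Fix this realisation and define

$$F_\theta(x)=\frac k2\|Z^*x\|_2^2-\langle Z\theta,x\rangle.$$

This function is $C$-smooth and has gap at most $\frac12$. The oracle returns $kZZ^*x-\xi$, with $\xi\sim P_\theta$ from Lemma A.1 and $s_0=cs$. The assumption $s\ge C\sqrt d$ makes that lemma applicable.

Each query reveals just one sample of $P_\theta$. Moreover, $\|\nabla F_\theta(\hat x)\|_*$ is the error of $kZZ^*\hat x$ as an estimator of $Z\theta$. Lemma A.1 and rescaling prove the claim. ∎

Now put $t=\tau(d)$, $m=\lceil d/t\rceil$ and $u=\tau(m)$. Lemma D.1 with $n=d$ gives $M\ge ct/u$. With $n=m$ and $\tau(\lceil m/u\rceil)\le2m/u$, it gives $M\ge cu^2/m$. Therefore

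$$M^3\ge c\,\frac{t^2}{u^2}\cdot\frac{u^2}m\ge c\,\frac{t^3}d,$$

so $M\ge c\,d^{-1/3}\,T_2(\mathcal B^*)^2$. ∎
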